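# Trimming Occam's Razor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Van Horn and Martinez showed that, in Haussler's learning model, a risk minimizer may inflate hypothesis size from $n$ to $p(n)m^a$ on $m$ examples and still learn. Their sample bound grows as $\nu^{-1/(1-a)}$ in the risk scale $\nu$. We prove a sharper bound for every bounded loss, in terms of how well the loss allows a vote to be trimmed. For multiclass, finite cost-matrix, absolute and squared loss, it is linear in $1/\nu$ for every $a<1$, with no logarithmic factor. We also show that, in the worst case over losses with given parameters, the bound is optimal among learners that use the minimizer as a black box.

## 1. Introduction

Occam's Razor advises a learner to prefer short explanations of its data. A shortest explanation is usually hard to find, so it matters how many extra examples are needed when the explanation is only moderately short.

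Blumer et al. [2] bounded this cost for noiseless classification. Van Horn and Martinez [20] did so for Haussler's model [9], which allows noise and any bounded loss. In both bounds the looseness of the minimizer enters the exponent of the accuracy. If hypothesis size grows as $m^{0.9}$, the bound of [20] grows as $\nu^{-10}$.

In this paper we show that whether this cost is necessary depends on the loss function. For the usual losses, another use of the same minimizer reduces $\nu^{-10}$ to $\nu^{-1}$. For some losses, no black-box method with polynomially many calls can reduce the exponent. We give one bound that covers both extremes, and a matching lower bound.

## 2. Background

### 2.1. Haussler's Model and Loose Minimization

Examples $z=(x,y)$ are drawn independently from an unknown distribution $D$ on $X\times Y$. A hypothesis is a map $h:X\to Y'$, and $l:Y'\times Y\to[0,1]$ is a loss function; other bounded losses can be rescaled. We write $f_h(z)=l(h(x),y)$. The risk is $\mathbf r(h)=\mathbf E f_h$, and $\hat{\mathbf r}(h;\bar z)$ is the average of $f_h$ on a sequence $\bar z$. We make the customary measurability assumptions.

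The class $H=\bigcup_iH_i$ is *stratified by dimension* if $H_i\subseteq H_{i+1}$ and $\{f_h:h\in H_i\}$ has pseudodimension at most $i$. Let $r_0=\inf_{h\in H_n}\mathbf r(h)$. We call $g$ *$(\alpha,\nu)$-good for $H_n$* if
$$\frac{\mathbf r(g)-r_0}{\nu+\mathbf r(g)+r_0}\le\alpha .$$
This is the criterion of [20], and it follows from $\mathbf r(g)\le(1+\alpha)r_0+\alpha\nu$. It weakens as $\nu$ grows, so we take $\nu\le1/2$.

Let $p\ge1$ be a nondecreasing, polynomially bounded function, and let $0\le a<1$. A *loose ERM (empirical risk minimization) algorithm with bound $(p,a)$* receives $\bar z$ and a size bound $1\le i\le|\bar z|$. It returns some $h\in H_i$ such that
$$\hat{\mathbf r}(h;\bar z)\le\hat{\mathbf r}(h';\bar z)\quad\text{whenever } h'\in H_n \text{ and } p(n)|\bar z|^a<i+1 .$$
The main theorem of [20] is that choosing $i$ on a hold-out set gives a good hypothesis, with confidence $1-\delta$, from
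$$O\left(\Big(\frac{p(n)}{\alpha^2\nu}\ln\frac1{\alpha\nu}\Big)^{\frac1{1-a}}+\frac1{\alpha^2\nu}\ln\frac1\delta\right)\tag{1}$$
examples.

### 2.2. Later Work

In noiseless binary classification, an Occam algorithm run on short samples is a weak learner. Boosting [18] therefore removes the exponent from the accuracy, and Larsen and Ritzert [11] remove the remaining logarithms. For noisy binary classification, Feldman [6], improving on Gavinsky, boosts an additive error $\beta$ to a multiplicative factor $1/(1-2\beta)$.

The sharpest sample bounds concern the case $a=0$. For a class of pseudodimension $n$ and a general loss, Li, Long and Srinivasan [13] obtain $O((\alpha^2\nu)^{-1}(n\ln\nu^{-1}+\ln\delta^{-1}))$. For binary classification, Hanneke, Larsen and Zhivotovskiy [7] removed the factor $\ln\nu^{-1}$ in most regimes, and Mathiasen, Qian and Zhivotovskiy [15] removed it altogether. Hanneke and Shaeiri [8] extended the optimal rate to adversarially robust classification. Li et al. [12] give multiclass bounds that have logarithmic factors but use smaller dimensions, so they are not comparable with ours.

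We borrow several ideas.

- Lemma 7 adapts the leave-one-out analysis of random half-samples in [15], and especially its truncated form in [8], to real-valued losses and boosted committees.
- Averaging over prefixes to obtain high confidence comes from [1, 15].
- Boosting by minimizing regret at each example appears in [4].
- Lemma 5 bounds an offset Rademacher complexity in the sense of [14].
- Formula (2) is the variational formula for conditional value at risk [17], in another form.
- Helly numbers were linked to the removal of logarithms in [3].

## 3. Summary of Results

Distributions on the decision space $Y'$ are finitely supported throughout. For such a $\mu$, let $l(\mu,y)$ be the mean of $l(\cdot,y)$. Let $l_v(\mu,y)$ be the mean of the capped loss $l(\cdot,y)\wedge v$, where $\wedge$ denotes the minimum.

**Definition 1** *For $0<\theta<1$, the* trimmed loss *is*
$$T_\theta(\mu,y)=\max_{v\ge0}\{l_v(\mu,y)-\theta v\}.\tag{2}$$

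The expression in braces is concave in $v$, with right slope $\mu\{l(\cdot,y)>v\}-\theta$. So the maximum is attained at a $(1-\theta)$-quantile, which can be taken to be a value of the loss. It follows that $T_\theta(\mu,y)=\int l(\cdot,y)\,d\mu_y$, where $\mu_y\le\mu$ is what remains after deleting mass $\theta$ of largest loss.

The deleted mass depends on $y$, which a predictor does not know. The next definition asks for one prediction that does nearly as well for all $y$.

**Definition 2** *Let $2\le\kappa\le\infty$. The loss is* $\kappa$-trimmable *if, for every $\mu$ and $0<\theta<1/\kappa$, some distribution $\mu'$ satisfies*
$$(1-\kappa\theta)\,l(\mu',y)\le T_\theta(\mu,y)\quad\text{for all }y.$$
*It has* gap *$\gamma\in[0,1]$ if it takes no value in $(0,\gamma)$. It is a* metric loss *if $Y\subseteq Y'$ and $l=\rho^q$, where $\rho\le1$ is a metric on $Y'$ and $1\le q\le2$.*

Every loss is $\infty$-trimmable with gap $0$. Lemma 3 shows that metric losses are $290$-trimmable.

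**Definition 3** *For a $\kappa$-trimmable loss with gap $\gamma$, put*
$$k=\min\{\kappa,1/\nu\},\qquad K=\min\{k/\gamma,\,1/\nu\}.$$
*For a metric loss, with $\kappa=290$, we may instead take $K=\min\{\alpha^{-q-1},1/\nu\}$. If the loose ERM algorithm* accepts weights *(its guarantee holds for weighted averages, with $|\bar z|$ still the number of examples), we may instead take $K=k$.*

Our first result is that any loose ERM algorithm yields a learner with sample complexity
$$O\left(\frac1\nu\Big(\frac{K^a\,p(n)\ln k}{\alpha^2}\Big)^{\frac1{1-a}}+\frac1{\alpha^2\nu}\ln\frac1\delta\right).\tag{3}$$
Since $k,K\le1/\nu$, this is never worse than (1). Apart from logarithms, it multiplies the first term of (1) by $(K\nu)^{a/(1-a)}$. Here are some cases.

| Loss | $k$ at most | $K$ at most |
|---|---|---|
| 0–1 loss, any number of classes | $290$ | $290$ |
| any fixed finite cost matrix | $O(1)$ | $O(1)$ |
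| absolute loss, or any metric | $290$ | $\alpha^{-2}$ |
| squared or Brier loss, any dimension | $290$ | $\alpha^{-3}$ |
| convex on $\mathbb R^b$, weights accepted | $b+1$ | $b+1$ |

At $a=0$, (3) extends the binary rate of [15] to every loss with finite $\kappa$.

Our second result is that the first term of (3) is optimal for black-box learners, in the worst case over losses with given $\kappa$ and $\gamma$. This includes the factors $K^a$ and $\ln k$. The second term is known to be necessary even for binary classification; see [15].

We now describe the learner, which receives $3m$ examples. For powers of two $\epsilon\le2^{-6}$ and $\tau\le1/2$, which act as guesses for $\alpha$ and $\nu$, define
$$k_\tau=\min\{\kappa,1/\tau\},\quad \theta=\frac\epsilon{k_\tau},\quad w=\epsilon^2\tau m,\quad d=\Big\lfloor\frac w{\ln k_\tau}\Big\rfloor,\quad L=C_0d\ln k_\tau,\quad s=\Big\lceil\frac L{\epsilon\theta}\Big\rceil .$$
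Here $C_0\ge1$ is the constant of Lemma 5. The pair $(\epsilon,\tau)$ is *admissible* if $d\ge1$.

A *menu* $\mathcal M$ consists of the null item $(0,0)$ and finitely many items $(j,v)$. The integer $j\ge0$ is a *channel*, and the *cap* $v\le2^{-j}$ is a power of two. The *width* $\Gamma$ is the largest ratio between positive caps in one channel. A *committee* $\mu=(\mu_j)$ has one distribution on $H_d$ for each channel. Put
$$\psi_\eta(\mu,z)=\max_{(j,v)\in\mathcal M}\big\{\mathbf E_{h\sim\mu_j}[f_h(z)\wedge v]-\eta v\big\}\in[0,1].$$
For a tuple of distributions on $Y'$, we likewise write $\psi_\eta(\mu,y)=\max_{(j,v)}\{l_v(\mu_j,y)-\eta v\}$.

For each $(\epsilon,\tau)$, Lemma 4 supplies a menu and a *rounding rule*, which turns such a tuple into one distribution on $Y'$. Let $R=\lceil2m^2\ln|\mathcal M|\rceil$.

**Definition 4** *Given a loose ERM algorithm $A$ and a bag $B$ of examples, $\mathrm{Boost}(B)$ keeps an exponential-weights distribution $\pi_i$ on $\mathcal M$ for each $z_i\in B$. It performs $R$ rounds of these steps.*

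1. *For each channel $j$, draw $s$ independent pairs $(i,v)$ with probabilities proportional to $\pi_i(j,v)\,v$.*
2. *Let $h_j$ be the answer of $A$, with size bound $d$, on the drawn examples $z_i$ weighted by $1/v$. If weights are not accepted, repeat $z_i$ exactly $v_{\max}/v$ times, where $v_{\max}$ is the largest cap in the channel.*
3. *Update each $\pi_i$, giving item $(j,v)$ the payoff $(f_{h_j}(z_i)\wedge v)-5\theta v$.*

*It returns the committee in which $\mu_j$ is uniform on the $R$ answers $h_j$. If $B$ is empty, every $\mu_j$ is concentrated on a fixed member of $H_1$, such as the answer of $A$ on one fixed example.*

**Definition 5** *$\mathrm{TRIM}[A]$ is the following algorithm. Write $S_t$ for its first $t$ examples and $\bar z_2$ for its last $m$.*

1. *For each admissible $(\epsilon,\tau)$, construct candidates $g_1,\dots,g_m$ independently, each as follows.*
   - *Independently $R$ times, draw $t$ uniformly from $\{m,\dots,2m-1\}$ and run $\mathrm{Boost}$ on a bag containing each example of $S_t$ independently with probability $1/2$.*
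   - *Average the $R$ committees to get $\hat\mu$. For each $x$, let $\mu'_x$ be the rounding of the decisions that $\hat\mu$ makes at $x$.*
   - *Draw one uniform $\omega\in[0,1]$. The candidate maps $x$ to the $\omega$-quantile of $\mu'_x$, under a fixed listing of its support.*
2. *Among all candidates for all pairs, output one that minimizes the* score
$$(1+\epsilon)\,\hat{\mathbf r}(g_i;\bar z_2)+\frac{w+8\ln i}{\epsilon m}.$$

## 4. Proof of the Upper Bound

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The $\sigma_i$ are independent uniform signs, $\|\cdot\|$ is the Euclidean norm, and $N(U,\eta)$ is the Euclidean covering number. We quote two standard results.

**Theorem 1** *(Theorem 2.6.7 and Corollary 2.2.5 of [19].) If $U\subseteq\prod_i[0,v_i]$ has pseudodimension at most $d$, where $d\ge1$, then $N(U,\eta\|v\|)\le(C/\eta)^{Cd}$ for $0<\eta\le1$. For any subset $U$ of the unit ball,*
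$$\Big(\mathbf E\sup_{u\in U}\langle\sigma,u\rangle^2\Big)^{1/2}\le C\Big(1+\int_0^1\sqrt{\ln N(U,\eta)}\,d\eta\Big).$$

**Theorem 2** *(Theorem 2.2 of [5], rescaled.) Tune exponential weights for $R$ rounds. On every sequence of payoff vectors in $[-1,1]^{\mathcal M}$, its average payoff is at least that of the best item minus $\sqrt{2\ln|\mathcal M|/R}$.*

Our first lemma justifies the table.

**Lemma 3** *The loss is $\kappa$-trimmable in each of these cases:*

1. *$\kappa=\max\{2,\min\{|Y|,|Y'|\}\}$;*
2. *$\kappa=b+1$, when $Y'\subseteq\mathbb R^b$ is convex and each $l(\cdot,y)$ is convex;*
3. *$\kappa=290$, when $l$ is a metric loss, even if $y$ ranges over all of $Y'$.*

**Proof.** (1) The measure $\min_y\mu_y$ has mass at least $1-\theta|Y|$. It also has mass at least $1-\theta|Y'|$, since each atom loses at most $\theta$. Normalize it to obtain $\mu'$.

(2) Let $Q_y$ be the compact convex set of means of the probability measures bounded by $\mu_y/(1-\kappa\theta)$. The minimum of any $b+1$ of the $\mu_y$ has mass at least $1-\kappa\theta$, so any $b+1$ of the sets $Q_y$ meet. By Helly's theorem they all share a point. By Jensen's inequality, the unit mass at this point serves as $\mu'$.

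(3) We use a median center, as in [10]. Let $\mathrm{rad}(y)$ be the least radius of a closed ball about $y$ with $\mu$-mass above $1/2$. Let $o$ minimize $\mathrm{rad}$ over the support of $\mu$.

Fix $y$ and put $\Delta=\rho(o,y)$. The ball about $y$ contains a support point, so $\mathrm{rad}(o)\le2\,\mathrm{rad}(y)$. The balls about $o$ and $y$ meet, so $\Delta\le3\,\mathrm{rad}(y)$. At least half the mass lies at distance $\mathrm{rad}(y)$ or more from $y$. Hence $T_\theta(\mu,y)\ge\mathrm{rad}(y)^q/4\ge\Delta^q/36$.

Let $\mu_-\le\mu$ be the mass $1-2\theta$ nearest to $o$. For some $t$, it lies within distance $t$ of $o$, and the remaining mass lies at distance at least $t$. Take $v=(t+\Delta)^q$ in (2). Since $(t+\Delta)^q\le2(t-\Delta)_+^q+8\Delta^q$,
$$T_\theta(\mu,y)\ge\int l(\cdot,y)\,d\mu_-+2\theta(t-\Delta)_+^q-\theta(t+\Delta)^q\ge\int l(\cdot,y)\,d\mu_--8\theta\Delta^q .$$
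The integral is therefore at most $(1+288\theta)T_\theta(\mu,y)$. Take $\mu'=\mu_-/(1-2\theta)$ and use $(1-290\theta)(1+288\theta)\le1-2\theta$. □

The next lemma provides the menus and rounding rules. It is the only part of the analysis of TRIM that uses the structure of the loss.

**Lemma 4** *For each $(\epsilon,\tau)$ there is a menu of $O(\ln^2(\epsilon\tau)^{-1})$ items with $k_\tau\Gamma\le\min\{k_\tau/\gamma,1/\tau\}$, such that every tuple $\mu$ of distributions on $Y'$ has a rounding $\mu'$ satisfying*
$$l(\mu',y)\le(1+C\epsilon)\,\psi_{10\theta}(\mu,y)+C\epsilon\tau\quad\text{for all }y.\tag{4}$$
*For a metric loss with $\kappa=290$, we can also require $k_\tau\Gamma\le C\epsilon^{-q-1}$.*

**Proof.** Abbreviate $\psi_{10\theta}(\mu,y)$ to $\psi(y)$.

Suppose $\kappa>1/\tau$. Use the single non-null item $(0,1)$, and let $\mu'=\mu_0$. Then $\Gamma=1$ and $l(\mu',y)\le\psi(y)+10\theta=\psi(y)+10\epsilon\tau$. This proves every claim in this case.

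From now on $k_\tau=\kappa\le1/\tau$. Use channel $0$ alone, with all powers of two in $[\max\{\gamma,\kappa\tau\},1]$ as caps. The width is as required. Let $v$ be a value of the loss that attains $T_{20\theta}(\mu_0,y)$. If $v=0$, the trimmed loss is zero. Otherwise $v\ge\gamma$, and the menu has a cap between $v$ and $2v+2\kappa\tau$. In both cases $T_{20\theta}(\mu_0,y)\le\psi(y)+20\epsilon\tau$. Since $20\theta\kappa=20\epsilon<1/2$, Definition 2 gives (4).

For a metric loss we construct a second menu, and use the narrower of the two. Put $\eta=10\theta=\epsilon/29$ and $\Lambda=\epsilon^{-q-1}$, so that $1/\Lambda\le\eta$. Let $\Gamma$ be the least power of two that is at least $8\Lambda$. For $0\le j\le\log_2(\epsilon\tau)^{-1}$, the caps of channel $j$ are the powers of two in $I_j=[2^{-j}/\Gamma,2^{-j}]$.

For the analysis, enlarge $I_0$ to $[1/\Gamma,\infty)$. Then every interval $[b,b']$ with $b'\ge\epsilon\tau$ and $b'/b\le4\Lambda$ lies in some $I_j$. Rounding $v\wedge1$ up to a power of two shows that
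$$l_v(\mu_j,y)-2\eta v\le\psi(y)\qquad(v\in I_j,\ y\in Y').\tag{5}$$
Let $\phi=\psi+\epsilon\tau$, and choose $o\in Y'$ with $\phi_0:=\phi(o)\le2\inf_{Y'}\phi$. By (5),
$$\mu_j\{l(\cdot,o)\ge v\}\le2\eta+\phi_0/v\qquad(v\in I_j).\tag{6}$$
Choose $j$ with $I_j\supseteq[\phi_0,4\Lambda\phi_0]$. Obtain $\mu'$ by applying Lemma 3(3) to $\mu_j$ at level $3\eta$; note that $3\eta\kappa=30\epsilon<1/2$. Fix $y$ and put $\Delta=\rho(o,y)$.

First suppose $\Delta^q\le\Lambda\phi_0$. By (6) at $v=\Lambda\phi_0$ and the triangle inequality, $\mu_j\{l(\cdot,y)>4\Lambda\phi_0\}\le3\eta$. So $T_{3\eta}(\mu_j,y)$ is attained at some $v\le4\Lambda\phi_0$. Applying (5) at $\max\{v,\phi_0\}$ gives
$$T_{3\eta}(\mu_j,y)\le\psi(y)+2\eta\phi_0\le(1+4\eta)\phi(y).$$
This yields (4). With $y=o$, it also yields $l(\mu',o)\le3\phi_0$.

Now suppose $\Delta^q>\Lambda\phi_0$. Choose $j'$ with $I_{j'}\supseteq[(\epsilon\Delta)^q,\Delta^q]$. By (6), all but $2\epsilon$ of the mass of $\mu_{j'}$ lies within $\epsilon\Delta$ of $o$. Then (5) at $v=\Delta^q$ gives
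$$\psi(y)\ge(1-2\epsilon)(1-\epsilon)^2\Delta^q-2\eta\Delta^q\ge(1-5\epsilon)\Delta^q.$$
Minkowski's inequality gives $l(\mu',y)^{1/q}\le\Delta+(3\phi_0)^{1/q}\le(1+3\epsilon)\Delta$. These two bounds yield (4). □

All the uniform convergence we need comes from the following lemma. Recall that pseudodimension does not increase when coordinates are repeated or are passed through nondecreasing maps.

**Lemma 5** *There is an absolute constant $C_0\ge1$ such that, if $U\subseteq\prod_i[0,v_i]$ has pseudodimension at most $d$ and every $v_i\le\lambda$, then*
$$\mathbf E\sup_{u\in U}\sum_i(\sigma_i-\epsilon)u_i\le\theta\sum_iv_i+\frac{\lambda L}\epsilon .$$

**Proof.** We may assume $v\ne0$. Let $b=\|v\|^2/k_\tau$. The map $u\mapsto\tilde u=u/\sqrt{\|u\|^2+b}$ takes values in the unit ball, and its Jacobian has norm at most $b^{-1/2}$. By Theorem 1, the image of $U$ has covering numbers at most $(C\sqrt{k_\tau}/\eta)^{Cd}$. Hence $Z=\sup_u|\langle\sigma,\tilde u\rangle|$ satisfies $\mathbf EZ^2\le C_0d\ln k_\tau=L$ for a suitable $C_0$. For every $u\in U$,
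$$\langle\sigma,u\rangle\le Z\sqrt{\|u\|^2+b}\le\frac\epsilon\lambda(\|u\|^2+b)+\frac{\lambda Z^2}{4\epsilon}\le\epsilon\sum_iu_i+\theta\sum_iv_i+\frac{\lambda Z^2}{4\epsilon}.$$
Rearrange and take expectations. □

In Lemmas 6–8 we fix $h_*\in H_n$, write $f_*=f_{h_*}$, and fix an admissible pair for which
$$p(n)(\Gamma s)^a\le d.\tag{7}$$
If weights are accepted, read $s$ for $\Gamma s$. Every call made by Boost has length between $s\ge d$ and $\Gamma s$. So by (7), its answer is empirically at least as good as $h_*$.

**Lemma 6** *For every bag $B$ with $|B|\le2m$, the committee $\mu=\mathrm{Boost}(B)$ satisfies*
$$\mathbf E\sum_{z\in B}\psi_{5\theta}(\mu,z)\le(1+3\epsilon)\sum_{z\in B}f_*(z)+2 .$$

**Proof.** Assume $B$ is nonempty. Fix a round and a channel $j$, and condition on the earlier rounds. Let $W=\sum_{i,v}\pi_i(j,v)v$. Let $P$ be the sampling distribution of step 1, and $P_s$ the empirical distribution of the $s$ draws. Put $u_h(i,v)=(f_h(z_i)\wedge v)/v\in[0,1]$.

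Introduce an independent second sample and exchange corresponding draws at random. Writing $u_{h,t}$ for the value at the $t$th draw, we obtain
$$\mathbf E\sup_{h\in H_d}\big[(1-\epsilon)Pu_h-(1+\epsilon)P_su_h\big]\le\frac2s\,\mathbf E\sup_{h\in H_d}\sum_{t=1}^s(\sigma_t-\epsilon)u_{h,t}\le2\theta+\frac{2L}{\epsilon s}\le4\theta,$$
by Lemma 5. By (7), $P_su_{h_j}\le P_s[f_{h_j}(z_i)/v]\le P_s[f_*(z_i)/v]$. The last quantity has mean $W^{-1}\sum_{i,\,v>0}\pi_i(j,v)f_*(z_i)$. Multiplying by $W/(1-\epsilon)$ gives
$$\mathbf E\sum_{i,v}\pi_i(j,v)\big[(f_{h_j}(z_i)\wedge v)-5\theta v\big]\le(1+3\epsilon)\sum_{i,v}\pi_i(j,v)f_*(z_i).$$
Sum over channels and average over rounds. The best item at $z_i$ has average payoff $\psi_{5\theta}(\mu,z_i)$. By Theorem 2, this exceeds the average payoff of $\pi_i$ by at most $1/m$. □

We next pass from examples in the bag to examples left out. For a sequence $S$, let $\bar\mu(S)$ be the expectation of $\mathrm{Boost}(B)$, where $B$ contains each example of $S$ independently with probability $1/2$. Define $G(S,z)=\psi_{10\theta}(\bar\mu(S),z)$. This does not depend on the order of $S$.

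**Lemma 7** *Let $S=(z_1,\dots,z_t)$ with $t\le2m$, and let $S^{-i}$ omit $z_i$. Then*
$$\sum_iG(S^{-i},z_i)\le(1+8\epsilon)\sum_if_*(z_i)+6L/\epsilon .$$

**Proof.** Let $(j_i,v_i)$ attain the maximum in $G(S^{-i},z_i)$. These items depend only on $S$. Put $V=\sum_iv_i$ and $F=\sum_if_*(z_i)$.

Let $B$ consist of the $z_i$ with $\sigma_i=-1$, and let $\mu=\mathrm{Boost}(B)$. Define
$$u_i=\mathbf E_{h\sim\mu_{j_i}}[f_h(z_i)\wedge v_i],\qquad E_\pm=\mathbf E\sum_{i:\,\sigma_i=\pm1}u_i .$$
Given $\sigma_i=1$, the bag is a uniformly random subset of $S^{-i}$. Therefore
$$\sum_iG(S^{-i},z_i)=2E_+-10\theta V.$$
Since $u_i\le\psi_{5\theta}(\mu,z_i)+5\theta v_i$, Lemma 6 gives
$$2E_-\le(1+3\epsilon)F+4+5\theta V.$$

For each channel $j$, the vector $(u_i)_{i:j_i=j}$ is an average of vectors $(f_h(z_i)\wedge v_i)_{i:j_i=j}$ with $h\in H_d$. The expression in Lemma 5 is linear in $u$, so that lemma bounds such averages too. Apply it with $\lambda=2^{-j}$ and sum over $j$ to get
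$$(1-\epsilon)E_+-(1+\epsilon)E_-\le\theta V+2L/\epsilon .$$
The last two displays give $2E_+\le(1+8\epsilon)F+10\theta V+6+5L/\epsilon$. Since $L/\epsilon\ge6$, the lemma follows. □

The number of boosting rounds does not enter this bound. We now show that step 1 of TRIM produces a good candidate.

**Lemma 8** *With probability at least $1-5e^{-w}$, some candidate $g_i$ for the fixed pair satisfies*
$$\mathbf r(g_i)+\frac{8\ln i}{\epsilon m}\le(1+C\epsilon)\,\mathbf r(h_*)+C\epsilon\tau .$$

**Proof.** Let $\xi_t\in[0,1]$ be any adapted sequence, with conditional means $e_t$. The conditional mean of $e^{\pm\epsilon\xi_t}$ is at most $\exp((\pm\epsilon+\epsilon^2)e_t)$. By Markov's inequality, each of the two bounds
$$\pm\sum_t(\xi_t-e_t)\le\epsilon\sum_te_t+\epsilon\tau m\tag{8}$$
fails with probability at most $e^{-w}$.

Take $\xi_t=G(S_{t-1},z_t)$ for $m<t\le2m$. Let $\mathcal R_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_{2m}$. These $\sigma$-fields grow as $t$ decreases, and both $\xi_t$ and $f_*(z_t)$ are $\mathcal R_{t-1}$-measurable. By exchangeability and Lemma 7,
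$$\mathbf E[\xi_t\mid\mathcal R_t]\le(1+8\epsilon)\,\mathbf E[f_*(z_t)\mid\mathcal R_t]+6C_0\epsilon\tau .$$
Write $u\preceq u'$ for $u\le(1+C\epsilon)u'+C\epsilon\tau m$. With probability at least $1-4e^{-w}$,
$$\sum_t\mathbf E_zG(S_{t-1},z)\preceq\sum_t\xi_t\preceq\sum_t\mathbf E[\xi_t\mid\mathcal R_t]\preceq\sum_t\mathbf E[f_*(z_t)\mid\mathcal R_t]\preceq\sum_tf_*(z_t)\preceq m\,\mathbf r(h_*).$$
The first and last steps use (8) forward in time. The second and fourth use it backward in time. Fix a sample $S_{2m}$ for which this chain holds.

For fixed $z$, each term in the maximum defining $\psi_{10\theta}(\hat\mu,z)$ is an average of $R$ independent variables in $[-1,1]$. Its mean is at most $m^{-1}\sum_tG(S_{t-1},z)$. By Hoeffding's lemma, the expected maximum exceeds this by at most $\sqrt{2\ln|\mathcal M|/R}\le1/m\le\epsilon\tau$. By (4), the expected risk $\bar r$ of a candidate therefore satisfies
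$$\bar r\le(1+C\epsilon)\,\mathbf r(h_*)+C\epsilon\tau .$$

Put $\beta=8/(\epsilon m)$, and let $\mathcal E_i$ be the event $\mathbf r(g_i)+\beta\ln i\le\bar r+\beta w$. The variable $u=w+(\bar r-\mathbf r(g_1))/\beta$ has mean $w$ and is at most $m$. The candidates are identically distributed, so
$$\sum_{i=1}^m\mathbf{Pr}[\mathcal E_i]=\mathbf E\min\{m,\lfloor e^u\rfloor\}\ge\mathbf Eu=w .$$
They are also independent, so some $\mathcal E_i$ occurs with probability at least $1-e^{-w}$. Finally, $\beta w=8\epsilon\tau$. □

The last lemma handles step 2. The penalties in the score let us avoid paying for the number of candidates.

**Lemma 9** *Fix all the candidates, and numbers $U,w_*>0$. With probability at least $1-Ce^{-w_*}$, every candidate of risk above $U$ has score above $U-\sqrt{8Uw_*/m}$.*

**Proof.** Consider a candidate $g_i$, for a pair $(\epsilon,\tau)$, whose risk is above $U$. Put $b=w+8\ln i\ge\ln2$ and $u=\epsilon^2Um$. If its score is at most the stated value, then $\hat{\mathbf r}(g_i;\bar z_2)\le U-\Delta$, where
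$$\Delta=\sqrt{2Uw_*/m}+\tfrac12\big(\epsilon U+b/(\epsilon m)\big).$$
Scale its losses down to have mean $U$ and apply the Chernoff bound. The probability of this event is at most
$$e^{-m\Delta^2/(2U)}\le e^{-w_*-(u+2b+b^2/u)/8}\le e^{-w_*}\;i^{-2}\;e^{-w/4}\;e^{-(u+(\ln2)^2/u)/8}.$$
Sum first over $i$. Then sum over $\tau$, for which $w\ge\ln2$ runs through a geometric progression of ratio $2$. Then sum over $\epsilon$, for which $u$ runs through a geometric progression of ratio $4$. Each sum contributes an absolute constant. □

These lemmas combine to give our main theorem.

**Theorem 10** *There is an absolute constant $C_1$ with the following property. Let $H$ be stratified by dimension, and let $A$ be a loose ERM algorithm for $H$ with bound $(p,a)$. Let $n\ge1$, $0<\alpha<1$ and $0<\nu,\delta\le1/2$, and let $k,K$ be as in Definition 3. If*
$$m\ge\max\left\{\frac1\nu\Big(\frac{C_1K^a\,p(n)\ln k}{\alpha^2}\Big)^{\frac1{1-a}},\ \frac{C_1}{\alpha^2\nu}\ln\frac1\delta\right\},$$
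*then for every $D$, the output of $\mathrm{TRIM}[A]$ on $3m$ examples is $(\alpha,\nu)$-good for $H_n$ with probability at least $1-\delta$.*

Some remarks will help in comparing this with [20]. Like the hold-out method, TRIM is not told $n,p,a,\alpha,\nu$ or $\delta$. Its output is a deterministic function $X\to Y'$, though generally not a member of $H$. With $\kappa=\infty$, one may draw each candidate directly from $\hat\mu_0$, and the output then lies in $H$. TRIM makes $O(m^6)$ calls to $A$, each of length $O(m)$; we have not tried to minimize this number. Rounding is a computation about the loss alone, and we do not bound its cost for an arbitrary loss.

**Proof.** Let $\tau$ be the power of two in $(\nu/2,\nu]$. Let $\epsilon$ be the largest power of two not exceeding $\alpha/C_2$, where the absolute constant $C_2\ge64$ is chosen at the end. Choose $h_*\in H_n$ with $\mathbf r(h_*)\le r_0+\epsilon\tau$.

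We first verify (7). Put $Q=\alpha^{-2}\ln k$. Since $k\le k_\tau\le2k$, we have $w/\ln k_\tau\ge c\nu m/Q$. The hypothesis gives
$$\nu m/Q\ge\big(C_1\,p(n)(KQ)^a\big)^{1/(1-a)}.$$
For large $C_1$ the pair is therefore admissible, and $d^{1-a}\ge cC_1p(n)(KQ)^a$. By Lemma 4, $\Gamma s\le CKQd$; when weights are accepted, $s\le CkQd$. Thus the left side of (7) is at most $Cp(n)(KQ)^ad^a$, which is at most $d$ for large $C_1$.

Take the first candidate supplied by Lemma 8. It is independent of $\bar z_2$. By (8), its empirical risk is at most $(1+\epsilon)\mathbf r(g_i)+\epsilon\tau$, except with probability $e^{-w}$. Its score is then at most the nonrandom number
$$V=(1+C\epsilon)r_0+C\epsilon\tau,$$
and so is the score of the output.

Apply Lemma 9 with $w_*=w$ and $U=(V+2\epsilon\tau)/(1-\epsilon)$. Since $\sqrt{8Uw/m}\le\epsilon U+2\epsilon\tau$, every candidate of risk above $U$ has score above $V$. Hence the output has risk at most
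$$U\le(1+C\epsilon)r_0+C\epsilon\tau\le(1+\alpha)r_0+\alpha\nu,$$
provided $C_2$ is large enough. The constant $C$ in this display depends on neither $C_1$ nor $C_2$. The total failure probability is at most $Ce^{-w}$, and $w\ge c\alpha^2\nu m$. For large $C_1$ this is at most $\delta$. □

## 5. Proof of the Lower Bound

A *black-box learner* knows $X$, the loss and all numerical parameters, but has access to $H$ only through $A$. It may be randomized and may call $A$ adaptively on arbitrary sequences, including invented examples. It sees every answer in full and may output any function.

Fix an integer $k\ge2$ and $0<\gamma\le1$. Let $Y=Y'$ consist of $[k]=\{1,\dots,k\}$ and primed copies $1',\dots,k'$. Define
$$l(y',y)=\begin{cases}1&\text{if the decision and outcome are equal and unprimed,}\\ \gamma&\text{if they are equal and primed,}\\0&\text{otherwise.}\end{cases}\tag{9}$$
This loss has gap $\gamma$, and it is $2k$-trimmable by Lemma 3.

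In this section the learner has $m$ examples. Let $N=100m^2$ and $X=\{0\}\cup[N]$. Let $\Omega$ be the set of maps $h:X\to[k]$ with $h(0)=2$. A *halfspace* is a subset of $\Omega$ of the form $\{h:\sum_xc_{x,h(x)}<t\}$, with real coefficients. We first build classes of decoys that let $A$ conceal the best hypothesis.

**Lemma 11** *Let $p_0\ge C\ln(km)$ with $C$ large enough. There are finite classes $G_1\subseteq G_2\subseteq\cdots$, each containing the $k$ constant primed hypotheses, such that:*

1. *$G_i\cup\{h\}$ has pseudodimension at most $i$ for every $h\in\Omega$;*
2. *for $i\ge p_0/2$, $G_i$ meets every halfspace of uniform measure at least $k^{-i/20}$.*

**Proof.** Draw $g_1,g_2,\dots$ independently and uniformly from $\Omega$. Let $G_i$ contain the primed constants and, if $i\ge p_0/2$, all $g_t$ with $t\le k^{i/10}$.

At each example the loss takes only two values. So the pseudodimension is the VC dimension of the graphs of the hypotheses. For $i<p_0/2$ these graphs are disjoint, and (1) holds. Now let $i\ge p_0/2$. If $k\le32$, the class has at most $2^{i/2}+33\le2^i$ members, and (1) holds again.

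Suppose that $k>32$ and that $i+1$ points are shattered. They have distinct instances, because they lie on one graph. They have unprimed outcomes, because a primed example lies on only one graph. So $i$ of them lie in $[N]\times[k]$. Whatever $h$ is, at least $2^{i-2}$ of the $g_t$ in $G_i$ must pass through half or more of these $i$ points. Each $g_t$ does so with probability at most $2^ik^{-i/2}$. Thus (1) fails with probability at most
$$(Nk)^i\big(k^{i/10}\,2^i\,k^{-i/2}\big)^{2^{i-2}}\le(Nk)^i\,2^{-2^{i-2}}.$$

Halfspaces have VC dimension at most $Nk+1$. By Sauer's lemma [16], there are at most $(k^N+1)^{Nk+1}\le e^{4N^2k^2}$ of them. So (2) fails with probability at most $\exp(4N^2k^2-k^{i/20}/2)$.

For large $C$, these failure probabilities sum to less than $1$ over all $i\ge p_0/2$. □

**Theorem 12** *There are absolute constants $c,C>0$ with the following property. Let the loss be (9), and let $0\le a<1$, $0<\alpha\le1/26$ and $0<\nu\le\gamma/(2k)$. Suppose that $p_0\ge C\ln(km)$ and*
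$$m\le\frac1\nu\Big(\frac{c\,(k/\gamma)^a\,p_0\ln k}{\alpha^2}\Big)^{\frac1{1-a}}.\tag{10}$$
*Consider any black-box learner that uses $m$ examples and at most $e^{cp_0}$ calls. There are a class $H$ stratified by dimension, a loose ERM algorithm for it with $p(n)=p_0n$ and exponent $a$, and a distribution $D$, for which the output fails to be $(\alpha,\nu)$-good for $H_1$ with probability at least $1/2$. If $\gamma=1$, this holds even when weights are accepted.*

For fixed values of the other parameters, the right side of (10) is polynomial in $p_0$. So for all large $p_0$, the theorem covers the whole range (10) and applies to every learner with polynomially many calls, including TRIM. Definition 3 gives $K=2k/\gamma$ here, so (10) matches Theorem 10.

Taking $\gamma=1$ and $k=\lfloor1/(2\nu)\rfloor$ shows that the exponent in (1) cannot be lowered for all losses at once. We do not claim that (3) is optimal for each individual loss. In particular, the factor $K=\alpha^{-q-1}$ for metric losses without weights may be improvable.

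**Proof.** Let $\beta=13\alpha\le1/2$. Draw $h_*$ uniformly from $\Omega$, and put $H_i=G_i\cup\{h_*\}$.

Call a query of length $s$ and size bound $i$ *active* if $p_0s^a<i+1$. Such a query has $i\ge p_0/2$. On an active query, $A$ minimizes empirical risk over $H_i$, breaking ties in favor of the first minimizer in $G_i$. On any other query, it returns a fixed member of $G_1$. This is a loose ERM algorithm with the stated bound. Let $A_0$ act in the same way, but with $G_i$ in place of $H_i$.

For $x\in[N]$, define
$$D(x,y)=\frac{\nu\,(1-\beta\,\mathbf 1[y=h_*(x)])}{N}\quad(y\text{ unprimed}),\qquad D(x,y)=\frac\nu{\gamma N}\quad(y\text{ primed}).$$
These masses total at most $2k\nu/\gamma\le1$. Put the remaining mass on $(0,1)$. Then $\mathbf r(h_*)=\nu(1-\beta)$. A function that agrees with $h_*$ on at most $3/4$ of $[N]$ has risk at least $\nu(1-3\beta/4)$. Since $\beta/12>\alpha$, such a function is not good.

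Call a sampled example *informative* if it lies in $[N]\times[k]$. By Markov's inequality and a union bound, with probability at least $0.89$ there are $m'\le10k\nu m$ informative examples, and their instances are distinct. Condition on such a sample and on the learner's coins.

The coordinates of $h_*$ remain independent. They are uniform except at informative instances, where one value has probability $(1-\beta)/(k-\beta)$ and the others have probability $1/(k-\beta)$. Every value thus has probability at least $1/(2k)$. At an informative instance, the density relative to the uniform distribution has second moment
$$1+\frac{\beta^2(k-1)}{(k-\beta)^2}\le e^{2\beta^2/k}.$$

Run the learner with $A_0$. Its queries and its output are now fixed. We bound the probability that $A$ would answer one of these queries differently. This requires the query to be active and $h_*$ to be strictly better on it than every member of $G_i$.

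Let $b$ be the number of informative instances that occur in the query with an unprimed outcome. Put $b_0=ik\ln k/(80\beta^2)$.

*Case 1: $b\le b_0$.* The members of $\Omega$ that are strictly better than all of $G_i$ form a halfspace disjoint from $G_i$. By Lemma 11, its uniform measure is below $k^{-i/20}$. Membership depends only on the instances queried with unprimed outcomes. By the Cauchy–Schwarz inequality, $h_*$ lies in this halfspace with probability at most
$$\big(k^{-i/20}\,e^{2\beta^2b/k}\big)^{1/2}\le k^{-i/80}.$$

*Case 2: $b>b_0$.* We claim that $b>4\gamma s$. Otherwise, since $b\le m'$ and $s^a\le2i/p_0$,
$$b\le(4\gamma s)^a\,(m')^{1-a}\le\frac{8\gamma^ai}{p_0}(10k\nu m)^{1-a}\le\frac{80c\,ik\ln k}{\alpha^2}\le b_0$$
by (10), for small $c$. This is a contradiction. As $b\le s$, Case 2 never arises when $\gamma=1$. Case 1 allows weighted queries, so the last assertion of the theorem will follow as well.

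Some primed constant has total loss at most $\gamma s/k<b/(4k)$ on the query. The total loss of $h_*$ is at least a sum of $b$ independent indicators, each with mean at least $1/(2k)$. By the Chernoff bound, $h_*$ does better than that constant with probability at most $e^{-b/(16k)}\le k^{-i/320}$.

In both cases the probability is at most $2^{-p_0/640}$. For small $c$ and large $C$, a union bound shows that $A$ and $A_0$ agree on all the queries with probability at least $0.9$. The two runs then have the same output.

The output of the run with $A_0$ is fixed under our conditioning. At each noninformative instance, it agrees with $h_*$ independently with probability at most $1/2$. There are at most $N/100$ informative instances. By Hoeffding's inequality, its agreement with $h_*$ exceeds $3N/4$ with probability below $0.01$.

The learner therefore fails with probability greater than $1/2$ on average over $h_*$, and hence for some fixed $h_*$. □
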